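# A Short Proof of the Limit Theorem for Estimated Optimal Resource Allocations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bhattacharya (2006) obtained the asymptotic distribution of the estimated maximum of a mean outcome over a known polytope of allocations, allowing several vertices to be optimal or nearly optimal. This paper proves that theorem, together with the accompanying consistency results for solutions, in a few lines from one exact identity. The proof assumes that the estimation errors are $O_p(n^{-1/2})$ and that each vertex's optimality gap, multiplied by $\sqrt n$, either stays bounded or tends to infinity. The limit law also needs the scaled errors and the bounded gaps to converge, as in the original. The original boundedness assumption is removed, and neither the delta method nor an enumeration of possible maximizers is used. The same proof covers quantile objectives, for which the condition on the errors is verified under independent sampling and a positive-slope condition on the distribution functions.

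## 1 Introduction

A planner who chooses an allocation from experimental data will want to know how far the estimated optimum lies from the true one. When several allocations are almost equally good, sampling noise decides which of them is chosen. It is then natural to work out when each allocation wins and to assemble the distribution of the optimum case by case. This paper shows that the case analysis is unnecessary. If the estimated objective is centered at the true maximum *before* it is maximized, the formula one is looking for holds exactly in every sample.

### 1.1 The Allocation Problem

There are $m$ types, with outcome distribution functions $F_1,\dots,F_m$. An allocation is a probability vector $p$ in a known polytope $\mathcal P$, and it produces the outcome distribution $F_p=\sum_jp_jF_j$. Let $g$ be the vector of type means and $\hat g$ an estimate from a sample of size $n$. The population and sample values are

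$$v=\max_{p\in\mathcal P}g'p,\qquad \hat v=\max_{p\in\mathcal P}\hat g'p .$$

To model near-ties, the population may change with $n$.

Suppose that $\sqrt n(v-g'z)$ has a finite limit $k(z)$ at the vertices $z$ in a set $\Theta$ and tends to infinity at the other vertices. Suppose also that $w_n=\sqrt n(\hat g-g)$ converges in distribution. The main theorem of Bhattacharya (2006, henceforth B06), his Proposition 3, says that the maximizing sample vertex lies in $\Theta$ with probability tending to one and that

$$\sqrt n(\hat v-v)=\max_{z\in\Theta}\{w_n'z-k(z)\}+o_p(1).\tag{1}$$

### 1.2 Example

Take three vertices with population values $0$, $-n^{-1/2}$ and $-n^{-1/4}$. Let $e_1,e_2,e_3$ be the errors in estimating these values, multiplied by $\sqrt n$. Then

$$\sqrt n(\hat v-v)=\max\{e_1,\ e_2-1,\ e_3-n^{1/4}\}.$$

If the errors are $O_p(1)$, the third entry is the largest with vanishing probability, and (1) follows. The general proof has no further steps.

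### 1.3 Discussion

I prove Propositions 1–3 of B06 and the limit statements of its Corollaries 1–3. I also prove the extension to quantiles, including Proposition 5 of B06 and its linear representation of the estimated quantile. No result of B06 is used. Its results on subsampling, pre-testing and large deviations are separate from the main theorem and are not treated.

B06 writes (1) with the weak limit $w$ in place of $w_n$. Since $w$ need not live on the same probability space as the data, that formula can be read as an expansion in $w_n$ or as convergence in distribution. I prove both. I also obtain the literal formula when $w_n\to w$ in probability.

All numbering refers to the draft of November 2006. I have not compared it with the later article, Bhattacharya (2009).

### 1.4 Plan of the paper

Section 2 compares the argument with earlier ones. Section 3 states the assumptions, and section 4 contains the whole proof of the main theorem. Section 5 treats quantiles and section 6 concludes. One lemma, needed only for quantiles, is proved in the appendix.

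## 2 Related Literature and Contributions

The contribution of this paper is a proof. The theorem and the notion of near-nonuniqueness used in it come from B06, whose estimated solution set follows Manski and Tamer (2002).

B06 proves its three consistency statements by three separate probability calculations. It then deduces an arbitrarily fast rate of convergence and combines that rate with a boundedness assumption to remove a remainder term. Finally, it expands the value as a sum over possible maximizers, each described by strict pairwise comparisons, and recombines the sum into a maximum. Below, one equivalence gives all three consistency statements. The remainder term and the sum never arise, so boundedness is not needed and ties need no attention.

The usual route to limit laws for optimal values is that of Shapiro (1991). One proves that the maximum is Hadamard directionally differentiable and then applies an extended delta method. See also Fang and Santos (2019), Cárcamo, Cuevas and Rodríguez (2020), and Nguyen, Westerhout and Guo (2026). This route handles far more general feasible sets, at the price of those two theorems. It also expands around a fixed objective, so it does not directly cover the example above, where the objective approaches its limit at rate $n^{-1/4}$.

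Three elementary arguments are closer to mine, and I borrow from each.

- Kleywegt, Shapiro and Homem-de-Mello (2002) treat a fixed objective on a finite set. They discard suboptimal points by the law of large numbers and apply the central limit theorem to the rest. Their first step needs the nonzero gaps to stay away from zero, which excludes near-ties.
- Work on moment inequalities, such as Andrews and Soares (2010), writes a statistic in terms of noise plus scaled slackness and applies the continuous mapping theorem on the extended real line. Identity (2) below is that decomposition.
- Standard uniform-error bounds compare sample and population near-optimizers; see Nguyen, Westerhout and Guo (2026, Theorem 4.1). Equivalence (3) below is an exact form of these bounds.

Thus the ingredients are not new. The saving comes from using the same identity for the solutions and the value, before any limit is taken. For the limit distribution alone, the extended-real-line argument would be as short as mine, and I claim no improvement on it. For the full theorem, which includes the location of the maximizer and two stochastic expansions, I know of no proof as short as the one below.

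For quantiles, I use the classical device of turning an inequality about a quantile into one about a distribution function. Zhu and Ryzhov (2026) use it for quantile-optimal transport. The appendix adapts Ghosh's (1971) proof of the Bahadur representation to mixtures of cell distributions that may change with $n$.

## 3 Mean Maximization: Set-up

### 3.1 Reduction to vertices

The nonempty polytope $\mathcal P$ is the convex hull of its finite vertex set $S$. Neither set depends on $n$. Write $\theta(p)=g'p$ and $\hat\theta(p)=\hat g'p$. An average cannot exceed its largest term, so

$$v=\max_{z\in S}\theta(z),\qquad \hat v=\max_{z\in S}\hat\theta(z).$$

This is the only use of linearity. The propositions of section 4 hold for any nonrandom real function $\theta$ and any random real function $\hat\theta$ on a finite set $S$, both of which may depend on $n$. Let $\hat z\in S$ be any measurable maximizer of $\hat\theta$.

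### 3.2 Gaps and errors

Define

$$k_n(z)=\sqrt n\{v-\theta(z)\},\qquad e_n(z)=\sqrt n\{\hat\theta(z)-\theta(z)\},\qquad T_n=\sqrt n(\hat v-v).$$

The gap $k_n$ is nonrandom and nonnegative, and it vanishes at each population maximizer.

**Assumption 1** *There is a set $\Theta\subseteq S$ such that $k_n(z)$ is bounded for $z\in\Theta$ and $k_n(z)\to\infty$ for $z\in S\setminus\Theta$.*

This is the standing convention of B06, section 4.1. It implies that for large $n$ every maximizing population vertex lies in $\Theta$, so $\Theta$ is nonempty. For a fixed population it holds automatically, with $\Theta$ the set of optimal vertices.

**Assumption 2** *For each $z\in S$, $e_n(z)=O_p(1)$.*

For the mean, $e_n(z)=w_n'z$. Assumption 2 therefore follows from the hypothesis $w_n\xrightarrow{d}w$ of B06.

## 4 Mean Maximization: Asymptotic Properties

By definition, $\sqrt n\{\hat\theta(z)-v\}=e_n(z)-k_n(z)$. Maximizing both sides gives

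$$T_n=e_n(\hat z)-k_n(\hat z)=\max_{z\in S}\{e_n(z)-k_n(z)\}.\tag{2}$$

Since $k_n$ is nonnegative and vanishes somewhere, $\min_Se_n\le T_n\le\max_Se_n$. Under Assumption 2 it follows that $T_n=O_p(1)$.

### 4.1 Solutions

Let $c_n>0$ be constants with $\sqrt n\,c_n\to\infty$, and put

$$\Theta_n=\{z\in S:\hat\theta(z)\ge\hat v-c_n\},\qquad A=\Big\{z\in S\setminus\Theta:\ \liminf_n\frac{v-\theta(z)}{c_n}\le1\Big\}.$$

**Proposition 1** *(solutions) Under Assumptions 1 and 2, with probability tending to one, (i) $\hat z\in\Theta$, (ii) $\Theta\subseteq\Theta_n$, and (iii) $\Theta_n\subseteq\Theta\cup A$.*

**Proof.** For any $z\in S$ and any constant $c$, which may depend on $n$,

$$\hat\theta(z)\ge\hat v-c\quad\Longleftrightarrow\quad k_n(z)-\sqrt n\,c\ \le\ e_n(z)-T_n.\tag{3}$$

Here $e_n(z)-T_n=O_p(1)$. So the probability of (3) tends to zero if $k_n(z)-\sqrt n\,c\to+\infty$, and to one if $k_n(z)-\sqrt n\,c\to-\infty$.

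The limit is $+\infty$ for $c=0$ and $z\notin\Theta$. It is $-\infty$ for $c=c_n$ and $z\in\Theta$. It is $+\infty$ for $c=c_n$ and $z\notin\Theta\cup A$, because the quantity then equals $\sqrt n\,c_n[\{v-\theta(z)\}/c_n-1]$. As $S$ is finite, these three cases give (i), (ii) and (iii). ∎

B06 defines $A$ by requiring the limit of the ratio to be finite, presupposing that the limit exists. The set $A$ above is then contained in that one, so (iii) implies the original statement. Normality and the condition $c_n\to0$ are not needed.

### 4.2 Maximum value

**Proposition 2** *(main theorem) Under Assumptions 1 and 2, $\Pr(\hat z\in\Theta)\to1$ and*

$$T_n=\{e_n(\hat z)-k_n(\hat z)\}\,1(\hat z\in\Theta)+o_p(1).\tag{4}$$

*If $k_n(z)\to k(z)$ for each $z\in\Theta$, then*

$$T_n=\max_{z\in\Theta}\{e_n(z)-k(z)\}+o_p(1).\tag{5}$$

*If in addition $(e_n(z))_{z\in\Theta}\xrightarrow{d}(e(z))_{z\in\Theta}$, then $T_n\xrightarrow{d}\max_{z\in\Theta}\{e(z)-k(z)\}$.*

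**Proof.** By Proposition 1(i), the event $\{\hat z\in\Theta\}$ has probability tending to one. On this event, (2) gives (4) with zero remainder, and it also gives $T_n=\max_\Theta(e_n-k_n)$. Replacing $k_n$ by $k$ changes this maximum by at most $\max_\Theta|k_n-k|\to0$, which proves (5). The last claim follows from (5) and the continuity of a finite maximum. ∎

With $e_n(z)=w_n'z$ and $e(z)=w'z$, this is Proposition 3 of B06, without its boundedness assumption and with no restriction on the law of $w$. If $w_n\to w$ in probability, one may write $w$ for $w_n$ in (5), at a cost of at most $\max_\Theta|(w_n-w)'z|=o_p(1)$.

**Corollary 1** *Under Assumptions 1 and 2, $\hat v-v=O_p(n^{-1/2})$. Moreover, for any real sequence $a_n$, with probability tending to one,*

$$a_n1(\hat z\notin\Theta)=0\qquad\text{and}\qquad\min_{z\in\Theta}e_n(z)\le T_n\le\max_{z\in\Theta}e_n(z).$$

**Proof.** The first claim restates $T_n=O_p(1)$. On $\{\hat z\in\Theta\}$ the indicator vanishes, and (2) gives $T_n\le e_n(\hat z)\le\max_\Theta e_n$. For the lower bound, evaluate the maximand in (2) at a population maximizer, which lies in $\Theta$ for large $n$. ∎

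This contains Proposition 2 and Corollaries 1 and 2 of B06. The limit law in its Corollary 3 is the case $k=0$ of the main theorem. If $\Theta=\{z_0\}$, then $T_n=w_n'z_0$ with probability tending to one.

## 5 Quantiles

Fix $\tau\in(0,1)$. Let $N_j$ be the number of observations of type $j$, and let $\hat F_j$ be their empirical distribution function (any fixed distribution function if $N_j=0$). Put $\hat F_p=\sum_jp_j\hat F_j$ and

$$\mu_p=\inf\{t:F_p(t)\ge\tau\},\qquad\hat\mu_p=\inf\{t:\hat F_p(t)\ge\tau\}.$$

Monotonicity and right-continuity give

$$\mu_p\le t\iff F_p(t)\ge\tau,\qquad\qquad\hat\mu_p\le t\iff\hat F_p(t)\ge\tau.\tag{6}$$

**Proposition 3** *(vertices suffice) For arbitrary distribution functions $F_j$, if $r$ is a convex combination of allocations $p^1,\dots,p^L$, then $\mu_r\le\max_l\mu_{p^l}$. The same holds for $\hat\mu$.*

**Proof.** Let $t=\max_l\mu_{p^l}$. By (6), every $F_{p^l}(t)$ is at least $\tau$. So is their weighted average $F_r(t)$, and hence $\mu_r\le t$. The sample case is identical. ∎

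In particular, a point strictly between two distinct feasible allocations cannot be the unique maximizer, which is Proposition 5 of B06. Also, both quantile objectives attain their maxima over $\mathcal P$ on $S$.

From now on take $\theta(z)=\mu_z$ and $\hat\theta(z)=\hat\mu_z$, with $v,\hat v,k_n,e_n,T_n$ defined accordingly. Propositions 1 and 2 and Corollary 1 apply as they stand. It remains to verify Assumption 2 from primitive conditions and to identify the limit.

**Assumption 3** *(a) Given the type labels, the outcomes are independent and those of type $j$ have distribution $F_j$. Also $N_j/n\xrightarrow{p}\delta_j>0$ for each $j$.*

*(b) For each $z\in S$ there is a constant $f_z\in(0,\infty)$ such that, for every real $x$,*

$$\sqrt n\,\{F_z(\mu_z+x/\sqrt n)-\tau\}\to f_zx .$$

Part (a) includes i.i.d. sampling with fixed positive type probabilities. For a fixed population, part (b) holds whenever $F_z$ has a positive derivative at $\mu_z$. The representation in B06 divides by this derivative, so it needs the same condition. For a changing population B06 gives no explicit regularity condition, and (b) supplies one.

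**Lemma 1** *Under Assumption 3, let $z\in S$ and let $t_n=\mu_z+O(n^{-1/2})$ be nonrandom. Then*

$$e_n(z)=\frac{\sqrt n\{F_z(t_n)-\hat F_z(t_n)\}}{f_z}+o_p(1)=O_p(1).$$

**Proof.** Appendix ∎

Taking $t_n=\mu_z$ and replacing $N_j/n$ by $\delta_j$ gives the linear representation in section 5 of B06. Taking $t_n=v$ instead puts all the competing vertices on a common threshold. Let

$$u_n=\big(\sqrt n\{F_j(v)-\hat F_j(v)\}\big)_{j=1}^m ,$$

which is the vector of scaled errors in the type means of the binary outcome $1(y>v)$.

**Proposition 4** *(quantile version) Under Assumptions 1 and 3, Assumption 2 holds for the quantile objective, so Propositions 1 and 2 and Corollary 1 apply. If $k_n\to k$ on $\Theta$, then*

$$T_n=\max_{z\in\Theta}\Big\{\frac{u_n'z}{f_z}-k(z)\Big\}+o_p(1).\tag{7}$$

*If also $F_j(v)\to\alpha_j$ for each $j$, then $T_n\xrightarrow{d}\max_{z\in\Theta}\{u'z/f_z-k(z)\}$, where $u$ has independent $N(0,\alpha_j(1-\alpha_j)/\delta_j)$ coordinates.*

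**Proof.** Lemma 1 with $t_n=\mu_z$ gives Assumption 2. For $z\in\Theta$ we have $v=\mu_z+O(n^{-1/2})$, so the lemma with $t_n=v$ gives $e_n(z)=u_n'z/f_z+o_p(1)$. Substituting in (5) proves (7).

Given the labels, the counts $N_j\hat F_j(v)$ are independent binomials with parameters $N_j$ and $F_j(v)$. The binomial central limit theorem (or Chebyshev's inequality when $\alpha_j\in\{0,1\}$), together with $N_j/n\xrightarrow{p}\delta_j$, gives $u_n\xrightarrow{d}u$. The last claim now follows from (7). ∎

## 6 Conclusion

In every sample, the scaled error in the optimal value equals the maximum over vertices of the scaled estimation error minus the scaled gap. When the errors are bounded in probability, vertices with diverging gaps drop out of this maximum, and what remains is Bhattacharya's formula. The form of the objective enters only through the reduction to vertices and the behavior of the errors at those vertices. This is why one proof serves for both means and quantiles.

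## 7 Appendix

**Lemma 1:**

**Proof.** The method is that of Ghosh (1971). Put $G_n=\sqrt n(\hat F_z-F_z)/f_z$, with $G_n(-\infty)=0$, and let $\xi_n=-G_n(t_n)$. I must show that $\xi_n=O_p(1)$ and $e_n(z)-\xi_n=o_p(1)$.

Take nonrandom $-\infty\le a\le b<\infty$ and write $\pi_j=F_j(b)-F_j(a)$. Given labels for which every $N_j$ is positive, $G_n(b)-G_n(a)$ has mean zero and variance

$$\frac n{f_z^2}\sum_j\frac{z_j^2\,\pi_j(1-\pi_j)}{N_j}\ \le\ \frac n{f_z^2\min_jN_j}\,\{F_z(b)-F_z(a)\}.\tag{8}$$

With probability tending to one, $n/\min_jN_j\le2/\min_j\delta_j$. Chebyshev's inequality with $a=-\infty$ and $b=t_n$ therefore gives $\xi_n=O_p(1)$.

Now fix $x$ and put $s_n=\mu_z+x/\sqrt n$. For some constant $C$, both $s_n$ and $t_n$ lie within $C/\sqrt n$ of $\mu_z$. Monotonicity and Assumption 3(b) give $F_z(s_n)-F_z(t_n)\to0$. By (8) and Chebyshev's inequality, $G_n(s_n)=-\xi_n+o_p(1)$. Using Assumption 3(b) once more,

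$$\sqrt n\{\hat F_z(s_n)-\tau\}/f_z=x-\xi_n+r_n(x),\qquad\text{where }r_n(x)=o_p(1).$$

By (6), it follows that

$$e_n(z)\le x\quad\Longleftrightarrow\quad\xi_n\le x+r_n(x).\tag{9}$$

Fix $\varepsilon,M>0$, and let $\Gamma$ be the finite set of integer multiples of $\varepsilon$ in $[-M-2\varepsilon,\,M+2\varepsilon]$. Suppose that $|\xi_n|\le M$ and $\max_{x\in\Gamma}|r_n(x)|<\varepsilon$. Choose $x_-,x_+\in\Gamma$ with

$$\xi_n-2\varepsilon\le x_-\le\xi_n-\varepsilon,\qquad\xi_n+\varepsilon\le x_+\le\xi_n+2\varepsilon .$$

The right side of (9) fails at $x_-$ and holds at $x_+$. Hence $x_-<e_n(z)\le x_+$, and so $|e_n(z)-\xi_n|\le2\varepsilon$. Since $\max_{x\in\Gamma}|r_n(x)|=o_p(1)$,

$$\limsup_n\Pr\big(|e_n(z)-\xi_n|>2\varepsilon\big)\le\limsup_n\Pr(|\xi_n|>M).$$

The right side tends to zero as $M\to\infty$. ∎
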